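\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{claim}{\par\medskip\noindent\underline{Claim:} }{\par}
\newenvironment{claimproof}{\par\medskip\noindent\underline{Proof of Claim:} }{\hfill$\diamond$\par\medskip}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uc}{\underline{c}}

\title{A Complexity Trichotomy for Robust Combinatorial Optimization with Convex Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under classic budgeted uncertainty, every polynomially solvable combinatorial problem has a polynomially solvable robust counterpart. Under locally budgeted uncertainty, where each region of items has its own budget, this fails when there are many regions. We determine what happens for general convex, semialgebraic restrictions on the amounts that the adversary spends in the regions.

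The answer depends on whether the restrictions are linear, and on a geometric parameter that we call the budget dimension. For linear inequalities of bounded budget dimension, polynomial solvability is preserved. For non-polyhedral restrictions of bounded budget dimension, there always is an FPTAS, but some polynomially solvable problem becomes NP-hard. If the budget dimension is unbounded, then the model can simulate locally budgeted uncertainty with any number of regions, and even representative selection has no FPTAS under the exponential time hypothesis.

Along the way, we answer a question of Goerigk and Lendl by proving W[1]-hardness in the number of regions, and we construct a polynomially solvable problem that becomes NP-hard under uncorrelated ellipsoidal uncertainty.
\end{abstract}

\section{Introduction}\label{sec:intro}

A nominal combinatorial optimization problem asks for
\[ \min\{\pmb{c}^t\pmb{x} : \pmb{x}\in\X\}, \qquad \X\subseteq\{0,1\}^n . \]
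We call it \emph{tractable} if it can be solved in polynomial time for all rational $\pmb{c}\ge\pmb{0}$. If the costs are only known to lie in an uncertainty set $\cU$, its robust counterpart is
\[ \min_{\pmb{x}\in\X} f(\pmb{x}), \qquad\text{where } f(\pmb{x})=\max_{\pmb{c}\in\cU}\pmb{c}^t\pmb{x}. \]
A basic question is which uncertainty sets keep tractable problems tractable (see \cite{KY97,BK18} for overviews). Bertsimas and Sim \cite{BS03} showed that a single budget constraint does, and Poss \cite{Poss18} extended this to a constant number of knapsack constraints. Approximation schemes are known for a constant number of budgets \cite{Poss18,Elb19} and for uncorrelated ellipsoids \cite{Nik10}. In contrast, general polytopes and general ellipsoids lead to NP-hard problems, and to exponential lower bounds in an oracle model \cite{Buch20}. These negative results show that certain large classes contain hard sets. They do not tell us which subclasses are easy.

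Goerigk and Lendl \cite{GL20} introduced locally budgeted uncertainty. The items $[n]=\{1,\dots,n\}$ are partitioned into regions $P_1,\dots,P_K$, each with a budget $\Gamma_j$. If the budgets bound absolute cost increases, then $2^K$ nominal problems suffice. If they bound relative increases, then about $n^K$ suffice. For unbounded $K$, both variants are NP-hard. They asked whether the second variant is fixed-parameter tractable in $K$ or W[1]-hard.

We keep their regions, but allow a general convex restriction on the regional totals. A \emph{budget set} is a compact convex set $Z\subseteq\R^K_{\ge0}$ that contains a strictly positive point and is down-closed, that is, $\pmb{0}\le\pmb{z}'\le\pmb{z}\in Z$ implies $\pmb{z}'\in Z$. Each item $i$ has a region $j(i)$, a nominal cost $\uc_i\ge0$, a deviation $d_i\ge0$ and a size $u_i\ge0$. The uncertainty set is
\begin{equation}\label{eq:U}
\cU=\Big\{\pmb{c} : c_i=\uc_i+d_i\delta_i,\ \delta_i\in[0,u_i]\ \forall i\in[n],\ \Big(\sum_{i\in P_j}\delta_i\Big)_{j\in[K]}\in Z\Big\}.
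\end{equation}
The two variants of \cite{GL20} arise from the box $Z=\prod_j[0,\Gamma_j]$, with $\pmb{d}=\pmb{1}$ and with $\pmb{u}=\pmb{1}$, respectively. Other choices of $Z$ give overlapping or hierarchical budgets, knapsack uncertainty, and ellipsoidal or conic restrictions.

Let $h(\pmb{\pi})=\max_{\pmb{z}\in Z}\pmb{\pi}^t\pmb{z}$, and let
\[ N(Z)=\{\pmb{\pi}\ge\pmb{0} : h(\pmb{\pi})=\pmb{\pi}^t\pmb{z}\text{ for some strictly positive }\pmb{z}\in Z\} \]
be the set of outer normals of $Z$ at strictly positive points. The \emph{budget dimension} $\kappa(Z)$ is the dimension of $N(Z)$. Formally, it is the largest size of a set $J\subseteq[K]$ such that the projection of $N(Z)$ to $\R^J$ has nonempty interior.

For a polytope $Z=\{\pmb{z}\ge\pmb{0}:A\pmb{z}\le\pmb{b}\}$, the normal cone at a strictly positive point is generated by the tight rows of $A$. Hence $\kappa(Z)$ is \emph{the largest number of linearly independent budgets that can be exhausted while every region receives a positive amount}. A single budget has $\kappa=1$, and a box has $\kappa=K$. The budget dimension can be much smaller than the rank of $A$. For example, take a global budget $\Gamma$ and let no region receive more than $\Gamma/s$, for an integer $s<K$. This system has rank $K$, but $\kappa=s$.

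A \emph{model} is a class $\cZ$ of budget sets, with the following conventions.
\begin{itemize}
\item Each $Z\in\cZ$ is semialgebraic. In this paper, this means that it is a Boolean combination of finitely many polynomial inequalities with rational coefficients. The input need not be in this form.
\item From the encoding of $Z$, a rational $\pmb{\pi}\ge\pmb{0}$ and a rational $\epsilon>0$, the value $h(\pmb{\pi})$ can be computed within a factor $1+\epsilon$ in time polynomial in their encoding length.
\item Members that are polytopes are given as $\{\pmb{z}\ge\pmb{0}:A\pmb{z}\le\pmb{b}\}$ with rational $A\ge0$ and $\pmb{b}$.
\end{itemize}
An instance of a robust problem under $\cZ$ consists of a nominal instance, a set $Z\in\cZ$, and arbitrary rational item data. Our main result classifies all models.

\begin{theorem}\label{thm:main}
Let $\cZ$ be a model.
\begin{enumerate}
\item[(a)] If $\kappa$ is bounded on $\cZ$ and all members are polytopes, then the robust counterpart of every tractable problem can be solved in polynomial time.
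\item[(b)] If $\kappa$ is bounded on $\cZ$ and some member is not a polytope, then the robust counterpart of every tractable problem has an FPTAS, and the robust counterpart of some tractable problem is NP-hard.
\item[(c)] If $\kappa$ is unbounded on $\cZ$ and the exponential time hypothesis (ETH) holds, then the robust representative selection, spanning tree, $s$-$t$-min-cut and shortest path problems have no FPTAS.
\end{enumerate}
\end{theorem}

Thus there are exactly two reasons why a model can destroy tractability. One is curvature. The other is that it contains locally budgeted uncertainty with arbitrarily many regions, as the proof of (c) shows. No oracle assumption is made, so the hardness results apply to all algorithms.

Section~\ref{sec:dual} derives a dual formulation. Section~\ref{sec:constant} treats constant budget dimension and proves parts (a) and (b). It also gives a tractable problem that is NP-hard under uncorrelated ellipsoidal uncertainty. These sets have been studied since \cite{BS04} (see also \cite{BK18}), and we are not aware of an earlier example. Section~\ref{sec:unbounded} answers the question from \cite{GL20} and proves part (c). It further shows that, for every single polytope $Z$, the exponent $\kappa(Z)$ of our algorithm is optimal up to an additive~1 under the strong exponential time hypothesis (SETH). Section~\ref{sec:conclusions} summarizes the results and lists open problems.

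\section{Theoretical Results}

\subsection{A Dual Formulation}\label{sec:dual}

As in \cite{BS03,GL20}, we put a price $\pi_j\ge0$ on spending in region $j$. Write $[y]_+=\max\{0,y\}$, $d_{\max}=\max_i d_i$ and
\[ c_i(\pmb{\pi})=\uc_i+u_i[d_i-\pi_{j(i)}]_+ . \]
Note that $h$ is nondecreasing in $\pmb{\pi}$, while $\pmb{c}(\pmb{\pi})$ is nonincreasing.

\begin{lemma}\label{lem:dual}
For every $\pmb{x}\in\{0,1\}^n$,
\begin{equation}\label{eq:dual}
f(\pmb{x})=\min_{\pmb{\pi}\ge\pmb{0}}\ h(\pmb{\pi})+\pmb{c}(\pmb{\pi})^t\pmb{x},
\end{equation}
and the minimum is attained in $[0,d_{\max}]^K$.
\end{lemma}
\begin{proof}
As $Z$ is down-closed, the adversary maximizes $\sum_i(\uc_i+d_i\delta_i)x_i$ over $\delta_i\in[0,u_i]$ and $\pmb{z}\in Z$, subject to $\sum_{i\in P_j}\delta_i\le z_j$ for all $j$. These constraints hold strictly for $\pmb{\delta}=\pmb{0}$ and a strictly positive $\pmb{z}$. Strong Lagrangian duality therefore applies, and the dual optimum is attained. The dual function is $h(\pmb{\pi})+\sum_i(\uc_ix_i+u_i[d_ix_i-\pi_{j(i)}]_+)$, which equals the expression in \eqref{eq:dual} for binary $\pmb{x}$. Lowering a larger price to $d_{\max}$ does not change $\pmb{c}(\pmb{\pi})$ and does not increase $h$.
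\end{proof}

For the hardness results, we use three standard facts on semialgebraic sets and maps \cite{BCR98,vdD98}.
\begin{enumerate}
\item[(S1)] A set defined from semialgebraic sets by a first-order formula is semialgebraic.
\item[(S2)] The projection of a semialgebraic set onto a subset of its coordinates has a semialgebraic right inverse, defined on its image.
\item[(S3)] A semialgebraic map on an open set is twice continuously differentiable on each of finitely many connected open subsets whose union is dense. Its values at rational points are algebraic numbers.
\end{enumerate}
An item is called \emph{mandatory} if it belongs to every feasible solution. Adding mandatory items does not affect tractability.

\subsection{Constant Budget Dimension}\label{sec:constant}

\subsubsection{A Polynomial Time Algorithm for Polytopes}

\begin{theorem}\label{thm:exact}
Let $Z=\{\pmb{z}\ge\pmb{0}:A\pmb{z}\le\pmb{b}\}$, where $A\ge0$ has $m$ rows, and let $\kappa(Z)\le\kappa$. Then the robust problem reduces to at most $\sum_{s=0}^{\kappa}\binom{m}{s}\binom{n}{s}$ nominal problems, each of which can be set up in polynomial time.
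\end{theorem}
\begin{proof}
Let $\pmb{x}^*$ be optimal. The minimizers of \eqref{eq:dual} for $\pmb{x}^*$ form a compact set. Let $\pmb{\pi}$ be one with maximum coordinate sum. Then $h(\pmb{\pi}+\eta\pmb{e}_j)>h(\pmb{\pi})$ for all $j$ and $\eta>0$. For small $\eta$, a vertex of $Z$ that is optimal for $\pmb{\pi}+\eta\pmb{e}_j$ is also optimal for $\pmb{\pi}$, so its $j$th coordinate is positive. Averaging these $K$ vertices gives a strictly positive $\pmb{z}\in Z$ with $\pmb{\pi}^t\pmb{z}=h(\pmb{\pi})$.

Hence $\pmb{\pi}$ lies in the cone of the rows that are tight at $\pmb{z}$. By Carath\'eodory's theorem, $\pmb{\pi}=A^t\pmb{y}$ for some $\pmb{y}\ge\pmb{0}$ supported on a set $I$ of linearly independent tight rows. We have $|I|\le\kappa$ and $\pmb{b}^t\pmb{y}=h(\pmb{\pi})$.

All $\pmb{y}\ge\pmb{0}$ satisfy $h(A^t\pmb{y})\le\pmb{b}^t\pmb{y}$, and thus
\[ V(\pmb{y},\pmb{x}):=\pmb{b}^t\pmb{y}+\pmb{c}(A^t\pmb{y})^t\pmb{x}\ \ge\ f(\pmb{x}). \]
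It follows that the minimum of $V(\cdot,\pmb{x}^*)$ over $\R^I_{\ge0}$ is $f(\pmb{x}^*)$. The equations $(A^t\pmb{y})_{j(i)}=d_i$, $i\in[n]$, cut this orthant into pointed polyhedra, and $V(\cdot,\pmb{x}^*)$ is affine on each. So the minimum is attained at a vertex. A vertex with support $I'$ is the unique solution in $\R^{I'}$ of $|I'|$ of these equations.

The algorithm enumerates all choices of $s\le\kappa$ rows and $s$ items. Whenever the resulting system has a unique solution $\pmb{y}$ and $\pmb{y}\ge\pmb{0}$, it solves the nominal problem with costs $\pmb{c}(A^t\pmb{y})$. The pair with the smallest value $V(\pmb{y},\pmb{x})$ gives an optimal solution.
\end{proof}

\subsubsection{An Approximation Scheme for Convex Budget Sets}

For a general budget set, there is no finite list of constraints to enumerate, and a grid on all $K$ prices is too large. We show that it suffices to guess $\kappa$ prices and to recover the others from a convex program. The argument is similar in spirit to that of Eppstein and L\"offler \cite{EL13} for polyhedra whose bounded faces have small dimension.

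Multiplying coordinate $j$ of $Z$ and the sizes in $P_j$ by a positive number, and dividing the deviations in $P_j$ by it, does not change $\cU$. We can therefore assume $1\le h(\pmb{e}_j)\le2$ for all $j$. Then $\pmb{e}_j\in Z$, and
\[ \|\pmb{\pi}\|_\infty\le h(\pmb{\pi})\le2\|\pmb{\pi}\|_1\qquad\text{for all }\pmb{\pi}\ge\pmb{0}. \]
Let $B=\{\pmb{\pi}\ge\pmb{0}:h(\pmb{\pi})\le1\}\subseteq[0,1]^K$. For $\pmb{g}\in B$, consider
\begin{equation}\label{eq:proj}
\psi(\pmb{g})=\min\Big\{\sum_{j\in[K]}(2-p_j)^2 : \pmb{p}\ge\pmb{g},\ h(\pmb{p})\le1\Big\},
\end{equation}
and let $\pmb{p}(\pmb{g})$ be its unique minimizer. We write $\pmb{g}_J$ for the vector that agrees with $\pmb{g}$ on $J$ and is zero elsewhere.

\begin{lemma}\label{lem:sparse}
For every $\pmb{g}\in B$, there is a set $J\subseteq[K]$ with $|J|\le\kappa(Z)$ and $\pmb{p}(\pmb{g}_J)=\pmb{p}(\pmb{g})$.
\end{lemma}
\begin{proof}
The function $\psi$ is nondecreasing, and it is lower semicontinuous because $B$ is compact. Let $J$ be inclusion-minimal with $\psi(\pmb{g}_J)=\psi(\pmb{g})$. Uniqueness of the minimizer gives $\pmb{p}(\pmb{g}_J)=\pmb{p}(\pmb{g})$. For $j\in J$, minimality gives $\psi(\pmb{g}_{J\setminus\{j\}})<\psi(\pmb{g}_J)$, and in particular $g_j>0$.

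Let $\pmb{g}'$ be supported on $J$ with $g_j-\eta<g'_j<g_j$ for all $j\in J$. If $\eta>0$ is small enough, then $\pmb{g}'\in B$, and lower semicontinuity yields
\[ \psi(\pmb{g}')>\psi(\pmb{g}_{J\setminus\{j\}})\ge\psi(\pmb{g}'_{J\setminus\{j\}})\qquad\forall j\in J. \]
Relaxing an inactive constraint does not change the value of a convex program. So $\pmb{p}'=\pmb{p}(\pmb{g}')$ satisfies $p'_j=g'_j$ for all $j\in J$.

Since $h(\pmb{g}')<1$, Slater's condition holds. The optimality conditions for $\pmb{p}'$ provide $\pmb{\mu}\ge\pmb{0}$, $\lambda\ge0$ and a subgradient $\pmb{z}$ of $h$ at $\pmb{p}'$ with
\[ \lambda z_j=2(2-p'_j)+\mu_j>0\qquad\forall j\in[K]. \]
The subgradients of $h$ at $\pmb{p}'$ are the points of $Z$ at which $h(\pmb{p}')$ is attained. As $\pmb{z}$ is strictly positive, $\pmb{p}'\in N(Z)$. The projection of $N(Z)$ to $\R^J$ thus contains the open box $\prod_{j\in J}(g_j-\eta,g_j)$, which shows $|J|\le\kappa(Z)$.
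\end{proof}

\begin{theorem}\label{thm:fptas}
If $\kappa(Z)\le\kappa$ for all $Z\in\cZ$ and a constant $\kappa$, then the robust counterpart of every tractable problem under $\cZ$ has an FPTAS.
\end{theorem}
\begin{proof}
Let $\epsilon\in(0,1]$.
\begin{claim}
In time polynomial in the input and $1/\epsilon$, we can compute a set $Q$ of at most $(1+18K^2/\epsilon)^\kappa$ nonnegative vectors such that $h(\pmb{q})\le1+\epsilon$ for all $\pmb{q}\in Q$, and every $\pmb{\pi}\in B$ satisfies $\pmb{\pi}\le\pmb{q}$ for some $\pmb{q}\in Q$.
\end{claim}
\begin{claimproof}
Let $\gamma=\epsilon/(18K)$. Enumerate all $\pmb{g}\in[0,1]^K$ with at most $\kappa$ nonzero entries, each a multiple of $\gamma$. By evaluating $h$ approximately, keep all those with $h(\pmb{g})\le1-\epsilon/3$, and none with $h(\pmb{g})>1-\epsilon/6$.

For each kept vector, the feasible set of \eqref{eq:proj} contains the cube $\pmb{g}+[0,\epsilon/(12K)]^K$, lies in $[0,1]^K$, and has a weak membership oracle. A convex function can be minimized over such a set to any accuracy in polynomial time \cite[Section~4.3]{GLS88}. As the objective is strongly convex, we obtain $\tilde{\pmb{p}}$ with $\|\tilde{\pmb{p}}-\pmb{p}(\pmb{g})\|_\infty\le\gamma$. We add $\pmb{q}=(\tilde{\pmb{p}}+2\gamma\pmb{1})/(1-\epsilon/3)$ to $Q$. It satisfies $h(\pmb{q})\le(1+6K\gamma)/(1-\epsilon/3)\le1+\epsilon$.

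Given $\pmb{\pi}\in B$, round $(1-\epsilon/3)\pmb{\pi}$ down to multiples of $\gamma$, and apply Lemma~\ref{lem:sparse} to the result $\pmb{g}$. The vector $\pmb{g}_J$ is enumerated and kept, and $\pmb{p}(\pmb{g}_J)=\pmb{p}(\pmb{g})\ge\pmb{g}$. The corresponding $\pmb{q}$ is at least $(\pmb{g}+\gamma\pmb{1})/(1-\epsilon/3)\ge\pmb{\pi}$.
\end{claimproof}

Call an item uncertain if $d_iu_i>0$. We can assume that such items exist. Let $\beta$ be the minimum of $d_i\min\{u_i,1\}$ over them. Let $T$ range over $0$ and the numbers $\epsilon\beta(1+\epsilon)^s$, $s=0,1,\dots$, up to the first one that is at least $2Kd_{\max}$. These are polynomially many values. For each $T$ and $\pmb{q}\in Q$, we solve the nominal problem with costs $\pmb{c}(T\pmb{q})$. We return the solution $\pmb{x}$ with the smallest value
\[ V=(1+\epsilon)T+\pmb{c}(T\pmb{q})^t\pmb{x}. \]
By Lemma~\ref{lem:dual}, $V\ge f(\pmb{x})$.

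Let $\pmb{x}^*$ be optimal, with optimal prices $\pmb{\pi}^*\in[0,d_{\max}]^K$. If $\pmb{x}^*$ has no uncertain item, then $T=0$ gives $V\le f(\pmb{x}^*)$. Otherwise $f(\pmb{x}^*)\ge\beta$. Some $T>0$ satisfies $h(\pmb{\pi}^*)\le T\le(1+\epsilon)h(\pmb{\pi}^*)+\epsilon\beta$, and some $\pmb{q}\in Q$ satisfies $T\pmb{q}\ge\pmb{\pi}^*$. For this pair,
\[ V\le(1+\epsilon)^2h(\pmb{\pi}^*)+2\epsilon\beta+\pmb{c}(\pmb{\pi}^*)^t\pmb{x}^*\le(1+5\epsilon)f(\pmb{x}^*).\qedhere \]
\end{proof}

\subsubsection{Hardness for Curved Budget Sets}

We now show that Theorem~\ref{thm:fptas} cannot be made exact for any non-polyhedral member of a model, unless P${}={}$NP. The following construction cancels a concave function of a weighted digit sum against linear terms that represent products of digits. This idea is due to Pardalos and Vavasis \cite{PV91} and Matsui \cite{Mat96}, who used it for continuous problems. Two further difficulties arise here: the concave function is prescribed, and the feasible solutions must be binary vectors over which linear optimization is easy.

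\begin{lemma}\label{lem:concave}
Let $F:[0,1]\to\R$ be nondecreasing and twice continuously differentiable, with $-\Lambda\le F''\le-1$. Suppose that $F(t)$ can be computed within $2^{-p}$ in time polynomial in $p$ and the encoding length of $t$. Then there is a tractable problem for which
\[ \min_{\pmb{x}\in\X}\ \underline{\pmb{c}}^t\pmb{x}+F(\pmb{w}^t\pmb{x}) \]
is NP-hard, for rational $\underline{\pmb{c}},\pmb{w}\ge\pmb{0}$ with $\sum_i w_i\le1$.
\end{lemma}
\begin{proof}
The reduction is from satisfiability.

\smallskip
\noindent\textbf{Given:} A CNF formula $\varphi$ on $\tilde n$ variables.

\noindent\textbf{Question:} Does some $\pmb{a}\in\{0,1\}^{\tilde n}$ satisfy $\varphi$?
\smallskip

Fix a rational $\lambda\in(0,1/4]$ with $\Lambda\lambda^3\le1/128$. For an assignment $\pmb{a}$, let $t_k(\pmb{a})=\sum_{i\le k}a_i\lambda^i$ and $t(\pmb{a})=t_{\tilde n}(\pmb{a})\le1/3$. Put $G_k(t)=F(t+\lambda^k)-F(t)$. For $i<k$, define
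\[ Q_{ik}(\pmb{a})=G_k\big(t_{i-1}(\pmb{a})\big)-G_k\big(t_{i-1}(\pmb{a})+\lambda^i\big). \]
This number depends only on $a_1,\dots,a_{i-1}$. It is an integral of $-F''$ over a rectangle of area $\lambda^{i+k}$, so $0\le Q_{ik}(\pmb{a})\le\Lambda\lambda^{i+k}<1$. We have $F(t_k)-F(t_{k-1})=a_kG_k(t_{k-1})$ and $G_k(t_i)-G_k(t_{i-1})=-a_iQ_{ik}$. Telescoping both identities gives
\begin{equation}\label{eq:telescope}
\sum_k(1-a_k)G_k(0)+\sum_{i<k}a_ia_kQ_{ik}(\pmb{a})=C-F(t(\pmb{a})),
\end{equation}
where $C=F(0)+\sum_kG_k(0)$.

Choose $p=O(\tilde n)$ with $\tilde n^2\,2^{1-p}\le\lambda^{2\tilde n}/256$. By a fixed deterministic procedure, we round $G_k(0)$ and $Q_{ik}(\pmb{a})$ to nonnegative multiples $\tilde G_k$ and $\tilde Q_{ik}(\pmb{a})<1$ of $2^{-p}$, with error at most $2^{1-p}$. The procedure for $\tilde Q_{ik}(\pmb{a})$ reads only $i$, $k$ and $a_1,\dots,a_{i-1}$.

We define a \emph{block} consisting of the following items.
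\begin{itemize}
\item For each $k\in[\tilde n]$, an item $e_k^0$ of cost $\tilde G_k$ and weight $0$, and an item $e_k^1$ of cost $0$ and weight $\lambda^k$.
\item For each pair $i<k$, a group of $p$ items of costs $2^{-1},\dots,2^{-p}$ and weight $0$.
\end{itemize}
For $\ell\in[\tilde n]$, the set $S_\ell(\pmb{a})$ contains the items $e_k^{a_k}$ for all $k\in[\tilde n]$. In addition, for each pair $i<k$ with $i\le\ell$ and $a_i=a_k=1$, it contains the items of group $(i,k)$ that form the binary expansion of $\tilde Q_{ik}(\pmb{a})$. Note that $S_\ell(\pmb{a})\subseteq S_{\ell+1}(\pmb{a})$.

The instance consists of two copies of the block, with all costs and weights halved. A feasible solution is given by a pair $(\pmb{a},\pmb{a}')$ of assignments, where $\pmb{a}=\pmb{a}'$ is allowed only if $\pmb{a}$ satisfies $\varphi$. Its \emph{level} $\ell$ is the first index at which the assignments differ, or $\tilde n$ if they are equal. It selects $S_\ell(\pmb{a})$ in the first copy and $S_\ell(\pmb{a}')$ in the second.

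\begin{claim}
This nominal problem, with input $\varphi$ and arbitrary costs $\pmb{c}\ge\pmb{0}$, is tractable.
\end{claim}
\begin{claimproof}
For a binary string $v$ of length $\ell\ge1$, let $\mu(v)$ be the minimum cost of $S_\ell(\pmb{a})$ in the first copy, over all $\pmb{a}$ that begin with $v$. Define $\mu'(v)$ in the same way for the second copy. The prefix $v$ determines all $\tilde Q_{ik}$ with $i\le\ell$. So the cost of $S_\ell(\pmb{a})$ is a sum of separate terms for the remaining bits $a_k$, $k>\ell$, and both minima can be computed in polynomial time.

We maintain a string $v$, initially empty, and a list of recorded solutions. The invariant is that some optimal solution is recorded or has both assignments beginning with $v$. Suppose that $v$ is shorter than $\tilde n$. The cheapest solutions whose assignments begin with $(v0,v1)$ and with $(v1,v0)$ cost exactly
\[ \mu(v0)+\mu'(v1)\qquad\text{and}\qquad\mu(v1)+\mu'(v0). \]
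We record both. The sets $S_\ell$ grow with $\ell$, so the solutions beginning with $(v0,v0)$ and with $(v1,v1)$ cost at least
\[ \mu(v0)+\mu'(v0)\qquad\text{and}\qquad\mu(v1)+\mu'(v1), \]
respectively. These two lower bounds have the same sum as the two recorded costs. Hence the larger bound is at least the smaller recorded cost, and its branch can be discarded. We extend $v$ by the bit of the other branch.

After $\tilde n$ steps, $v$ is a full assignment. We record $(v,v)$ if $v$ satisfies $\varphi$, and return the cheapest recorded solution.
\end{claimproof}

It remains to evaluate the nonlinear objective. For a solution $(\pmb{a},\pmb{a}')$ of level $\ell$, write $t=t(\pmb{a})$ and $t'=t(\pmb{a}')$. By \eqref{eq:telescope}, its value is
\[ C+F\Big(\frac{t+t'}{2}\Big)-\frac{F(t)+F(t')}{2}-R, \]
up to a rounding error of at most $\lambda^{2\tilde n}/256$. Here $R$ collects the omitted terms with $i>\ell$, so
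\[ 0\le R\le\Lambda\sum_{\ell<i<k}\lambda^{i+k}\le2\Lambda\lambda^{2\ell+3}\le\lambda^{2\ell}/64 . \]

If $\pmb{a}=\pmb{a}'$, the value is at most $C+\lambda^{2\tilde n}/256$. If $\pmb{a}\ne\pmb{a}'$, then $|t-t'|\ge\lambda^\ell/2$, and $F''\le-1$ implies
\[ F\Big(\frac{t+t'}{2}\Big)-\frac{F(t)+F(t')}{2}\ge\frac{(t-t')^2}{8}\ge\frac{\lambda^{2\ell}}{32}. \]
The value is then at least $C+3\lambda^{2\tilde n}/256$. So an optimal solution has $\pmb{a}=\pmb{a}'$ if and only if $\varphi$ is satisfiable.
\end{proof}

\begin{theorem}\label{thm:curved}
For every fixed semialgebraic budget set $Z$ that is not a polytope, there is a tractable problem whose robust counterpart under $Z$ is NP-hard.
\end{theorem}
\begin{proof}
For $\pmb{s}\ge\pmb{0}$, let $\Phi(\pmb{s})=\max\{\pmb{1}^t\pmb{z}:\pmb{z}\in Z,\ \pmb{z}\le\pmb{s}\}$. This function is semialgebraic by (S1). By Lemma~\ref{lem:dual}, $\Phi(\pmb{s})=\min_{\pmb{\pi}\ge\pmb{0}}h(\pmb{\pi})+\sum_js_j[1-\pi_j]_+$. Hence it is concave, nondecreasing and Lipschitz continuous.

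Apply (S3) on the open orthant, and suppose that the Hessian of $\Phi$ vanishes on all the resulting subsets. Then $\Phi$ agrees with an affine function on each of them. By concavity, these finitely many affine functions bound $\Phi$ from above. By density and continuity, $\Phi$ is their minimum. But then $Z=\{\pmb{s}\ge\pmb{0}:\Phi(\pmb{s})\ge\pmb{1}^t\pmb{s}\}$ is a polytope, a contradiction.

So the Hessian is continuous and nonzero near some rational, strictly positive $\pmb{s}^0$. As it is negative semidefinite, it has a negative diagonal entry at $\pmb{s}^0$, say the first. For a small rational $\sigma>0$ and a large integer $D$, the function
\[ F(t)=D\,\Phi(\pmb{s}^0+\sigma t\,\pmb{e}_1) \]
satisfies $-\Lambda\le F''\le-1$ on $[0,1]$ for some $\Lambda$. By (S1), the condition $y\le F(t)$ is a fixed Boolean combination of rational polynomial inequalities. We can thus compute $F$ by bisection, and Lemma~\ref{lem:concave} applies.

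Place all items of that lemma in region 1, with sizes $u_i=\sigma w_i$. Add to each region $j$ a mandatory item of size $s^0_j$ and nominal cost $0$, and give all items deviation $D$. The robust objective is then $\underline{\pmb{c}}^t\pmb{x}+F(\pmb{w}^t\pmb{x})$.
\end{proof}

Theorems~\ref{thm:exact}, \ref{thm:fptas} and \ref{thm:curved} prove parts (a) and (b) of Theorem~\ref{thm:main}. Lemma~\ref{lem:concave} also applies to uncorrelated ellipsoidal uncertainty, where the robust objective is $\underline{\pmb{c}}^t\pmb{x}+(\sum_i\sigma_i^2x_i)^{1/2}$ for given variances $\sigma_i^2\ge0$.

\begin{corollary}
There is a tractable problem whose robust counterpart under uncorrelated ellipsoidal uncertainty is NP-hard.
\end{corollary}
\begin{proof}
The function $F(t)=12\sqrt{1+t}$ satisfies $-3\le F''\le-1$ on $[0,1]$. Use the problem from Lemma~\ref{lem:concave} with $\sigma_i^2=144w_i$, and add a mandatory item of variance $144$ and nominal cost $0$.
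\end{proof}

\subsection{Unbounded Budget Dimension}\label{sec:unbounded}

We first prove hardness for locally budgeted uncertainty, and then transfer it to arbitrary budget sets. In this section, a \emph{locally budgeted instance} has $Z=[0,\Gamma]^K$ and $\pmb{u}=\pmb{1}$. This is the second variant from \cite{GL20}, with equal budgets. Its support function is $h(\pmb{\pi})=\Gamma\sum_j\pi_j$ for $\pmb{\pi}\ge\pmb{0}$.

We use two standard consequences of ETH and SETH \cite{IP01}; see \cite[Chapter~14]{Cygan15}. Under ETH, there is no constant $c$ such that, for every fixed $k$, cliques of size $k$ in graphs with $M$ vertices can be detected in time $O(M^c)$. Under SETH, there is no $\epsilon>0$ such that satisfiability of CNF formulas with $\tilde n$ variables and $\tilde m$ clauses can be decided in time $2^{(1-\epsilon)\tilde n}\tilde m^{O(1)}$.

\subsubsection{Hardness for Locally Budgeted Uncertainty}

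In the representative selection problem, as used here, the items are partitioned into sets $T_1,\dots,T_L$, and exactly one item must be chosen from each.

\begin{theorem}\label{thm:w1}
On locally budgeted instances, robust representative selection is W[1]-hard with respect to $K$, even if $\Gamma=1$, $\underline{\pmb{c}}=\pmb{0}$ and $|T_\ell|\le4$ for all $\ell$.
\end{theorem}
\begin{proof}
The reduction is from the clique problem, which is W[1]-hard with respect to $k$.

\smallskip
\noindent\textbf{Given:} A simple graph $G$ on the vertices $\{0,\dots,M\}$, and $k\in\mathbb{N}$.

\noindent\textbf{Question:} Does $G$ contain a clique of size $k$?
\smallskip

For each $a\in[k]$, we create two regions $a^+$ and $a^-$, so $K=2k$. We write $(a^\pm,d)$ for a new item in region $a^\pm$ with deviation $d$. The sets $T_\ell$ are of two types.
\begin{itemize}
\item For $a\in[k]$ and $v\in[M]$, there is a set $\{(a^+,v),\ (a^-,M+1-v)\}$.
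\item For $a<b$ and each ordered pair $(v,w)$ of equal or non-adjacent vertices, there is a set
\[ \{(a^+,v+1),\ (a^-,M+1-v),\ (b^+,w+1),\ (b^-,M+1-w)\}. \]
\end{itemize}
There are $O(k^2M^2)$ items. Let $p_a^\pm$ be the largest deviation selected in region $a^\pm$, or $0$ if there is none. As $\Gamma=1$, the robust objective is the integer $\sum_a(p_a^++p_a^-)$. We show that the optimum is at most $kM$ if and only if $G$ has a clique of size $k$.

Let $v_1,\dots,v_k$ be a clique. Call an item cheap if it lies in some $a^+$ and has deviation at most $v_a$, or lies in some $a^-$ and has deviation at most $M-v_a$. A set of the first type has a cheap item, since $v\le v_a$ or $v\ge v_a+1$. A set of the second type has one, since $(v,w)\ne(v_a,v_b)$. Selecting cheap items gives value at most $kM$.

Conversely, every solution satisfies $p_a^++p_a^-\ge M$. Indeed, if $p_a^+<M$, then the set of the first type with $v=p_a^++1$ forces $p_a^-\ge M-p_a^+$. A solution of value at most $kM$ therefore has $p_a^+=v_a$ and $p_a^-=M-v_a$ for some vertices $v_a$. If $v_a$ and $v_b$ were equal or non-adjacent for some $a<b$, no item of the corresponding set of the second type could have been selected. Hence $v_1,\dots,v_k$ is a clique.
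\end{proof}

For shortest paths, we obtain a sharper bound by splitting the variables of a formula into groups, as in \cite{PW10}.

\begin{theorem}\label{thm:seth}
Assume SETH, and fix $K\ge2$ and $\epsilon>0$. The robust shortest path problem on locally budgeted instances with $K$ regions cannot be solved in time $O(n^{K-\epsilon})$. This holds even for series-parallel graphs and integer data with $O(\log n)$ bits.
\end{theorem}
\begin{proof}
Let $\varphi$ be a CNF formula with $\tilde m$ nonempty clauses and $\tilde n$ variables. We can assume that $K$ divides $\tilde n$. Split the variables into $K$ groups of equal size, and number the assignments of each group by $0,\dots,M-1$, where $M=2^{\tilde n/K}$. For a clause $C$, let $A_C$ be the set of pairs $(j,a)$ such that assignment $a$ of group $j$ satisfies $C$.

The graph is a series composition of one gadget per clause. The gadget of $C$ consists of parallel paths, one for each $(j,a)\in A_C$. This path has two edges of deviation $a$ in region $j$, and one edge of deviation $M$ in each other region. One of its edges has nominal cost $M-a$, and the others have nominal cost $0$. We set $\Gamma=\tilde m$.

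For $\pmb{\pi}\in[0,M]^K$, the length of this path under $\pmb{c}(\pmb{\pi})$ is
\[ M-a+2[a-\pi_j]_++\sum_{j'\ne j}(M-\pi_{j'})=|a-\pi_j|+\sum_{j'\in[K]}(M-\pi_{j'}). \]
Over all $\tilde m$ gadgets, the terms $-\pi_{j'}$ cancel against $h(\pmb{\pi})$. By Lemma~\ref{lem:dual}, the robust optimum equals
\[ \tilde mKM+\min_{\pmb{\pi}\in[0,M]^K}\ \sum_C\ \min_{(j,a)\in A_C}|a-\pi_j| . \]
A satisfying assignment, read as a price vector, makes the second term zero. Conversely, suppose that it is zero for some $\pmb{\pi}$. Give group $j$ the assignment $\pi_j$ if $\pi_j\in\{0,\dots,M-1\}$, and an arbitrary one otherwise. This satisfies every clause.

The number of edges satisfies $\tilde mM/2\le n\le\tilde mK(K+1)M$. An algorithm with running time $O(n^{K-\epsilon})$ would thus decide $\varphi$ in time $2^{(1-\epsilon')\tilde n}\tilde m^{O(1)}$ for some $\epsilon'>0$.
\end{proof}

\subsubsection{Simulating Local Budgets in Arbitrary Budget Sets}

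The support function of a box is linear on nonnegative prices. The next lemma finds $k$ independently adjustable prices on which the support function of $Z$ is linear up to a quadratic error.

\begin{lemma}\label{lem:flat}
Let $Z$ be a semialgebraic budget set and $1\le k\le\kappa(Z)$. After renumbering the regions, there are a strictly positive $\pmb{z}^0\in Z$ and a vector $\pmb{\pi}^0\in\R^k_{\ge0}$, both with algebraic entries, and rational constants $r,D>0$ and $\Lambda\ge0$ with the following property. For each $\pmb{w}\in[0,r]^k$, some $\pmb{\pi}\in[0,D]^K$ satisfies
\[ \pi_j=\pi^0_j+w_j\quad\forall j\in[k],\qquad h(\pmb{\pi})\le\pmb{\pi}^t\pmb{z}^0+\Lambda\|\pmb{w}\|_\infty^2 . \]
If $Z$ is a rational polytope, we can take $\Lambda=0$ and rational $\pmb{z}^0,\pmb{\pi}^0$.
\end{lemma}
\begin{proof}
Renumber the regions so that the projection of $N(Z)$ to the first $k$ coordinates has nonempty interior. By (S1) and (S2), there is a semialgebraic map $\pmb{y}\mapsto(\pmb{\pi}(\pmb{y}),\pmb{z}(\pmb{y}))$ on this interior such that $\pmb{\pi}(\pmb{y})\ge\pmb{0}$ projects to $\pmb{y}$, and $h(\pmb{\pi}(\pmb{y}))$ is attained at the strictly positive point $\pmb{z}(\pmb{y})\in Z$. By (S3), this map is bounded and Lipschitz continuous on some rational cube $\pmb{\pi}^0+[0,r]^k$, and $\pmb{z}^0=\pmb{z}(\pmb{\pi}^0)$ is algebraic.

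Let $\pmb{y}=\pmb{\pi}^0+\pmb{w}$. As $\pmb{z}^0$ is optimal for $\pmb{\pi}(\pmb{\pi}^0)$, we get
\[ h(\pmb{\pi}(\pmb{y}))-\pmb{\pi}(\pmb{y})^t\pmb{z}^0=\pmb{\pi}(\pmb{y})^t(\pmb{z}(\pmb{y})-\pmb{z}^0)\le\big(\pmb{\pi}(\pmb{y})-\pmb{\pi}(\pmb{\pi}^0)\big)^t(\pmb{z}(\pmb{y})-\pmb{z}^0). \]
The right-hand side is $O(\|\pmb{w}\|_\infty^2)$ by Lipschitz continuity.

For a rational polytope, choose a rational, strictly positive $\pmb{z}^0$ whose normal cone has dimension at least $k$. On this cone, $h(\pmb{\pi})=\pmb{\pi}^t\pmb{z}^0$. Its projection to some $k$ coordinates contains a rational cube $\pmb{\pi}^0+[0,r]^k$. Lifting the corners of this cube to the cone and taking convex combinations gives bounded lifts for the whole cube.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $Z$ and $k$ be as in Lemma~\ref{lem:flat}, and let $\zeta=\min_jz_j^0$. Consider a locally budgeted instance with $k$ regions, budget $\Gamma>0$, deviations at most $M$, and robust objective $f$. For every $0<\eta\le r\zeta/(\Gamma M)$, there is an instance under $Z$, with the same items and $K$ additional mandatory items, whose robust objective $f'$ satisfies
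\[ 0\le f'(\pmb{x})-C-\eta f(\pmb{x})\le\Lambda(\eta\Gamma M/\zeta)^2\qquad\forall\pmb{x}\in\X. \]
The constant $C\ge0$ depends only on $Z$ and $k$.
\end{lemma}
\begin{proof}
An original item $i\in P_j$ stays in region $j$ and receives the data
\[ \uc_i'=\eta\,\uc_i,\qquad u_i'=z_j^0/\Gamma,\qquad d_i'=\pi_j^0+\eta\Gamma d_i/z_j^0 . \]
Each region $j\in[K]$ gets a mandatory item of nominal cost $0$ and size $z_j^0$. Its deviation is $\pi^0_j$ if $j\le k$, and $D$ otherwise. Let $C=\sum_{j\le k}z_j^0\pi_j^0+D\sum_{j>k}z_j^0$.

For $\pmb{\pi}\ge\pmb{0}$, define $\pmb{\tau}\in\R^k$ by $\pi_j=\pi^0_j+\eta\Gamma\tau_j/z_j^0$. We add and subtract $\pmb{\pi}^t\pmb{z}^0$ in the objective of \eqref{eq:dual} for the new instance, and use $\pi+[d-\pi]_+=d+[\pi-d]_+$ for the mandatory items. The objective becomes
\begin{multline*}
C+\big(h(\pmb{\pi})-\pmb{\pi}^t\pmb{z}^0\big)+\sum_{j>k}z_j^0[\pi_j-D]_+\\
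+\eta\Big(\Gamma\sum_{j\le k}[\tau_j]_++\sum_{i\in[n]}\big(\uc_i+[d_i-\tau_{j(i)}]_+\big)x_i\Big).
\end{multline*}
The second and third terms are nonnegative. The last term does not increase if each $\tau_j$ is replaced by $[\tau_j]_+$, so it is at least $\eta f(\pmb{x})$ by Lemma~\ref{lem:dual}. This proves the lower bound.

For the upper bound, let $\pmb{\tau}\in[0,M]^k$ be optimal prices for $\pmb{x}$ in the original instance. Apply Lemma~\ref{lem:flat} with $w_j=\eta\Gamma\tau_j/z_j^0\le r$. For the resulting $\pmb{\pi}$, the second term is at most $\Lambda(\eta\Gamma M/\zeta)^2$, the third is zero, and the last equals $\eta f(\pmb{x})$.
\end{proof}

For a rational polytope, this simulation is exact. Mandatory edges can be added in series to a series-parallel graph. Applying Lemma~\ref{lem:embed} with $k=\kappa(Z)$ to the instances of Theorem~\ref{thm:seth} therefore gives the lower bound in the next statement. The upper bound follows from Theorem~\ref{thm:exact}.

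\begin{corollary}\label{cor:exponent}
Let the budget set $Z$ be a fixed rational polytope with $\kappa=\kappa(Z)\ge2$. The robust shortest path problem under $Z$ on series-parallel graphs can be solved with $O(n^{\kappa+1})$ arithmetic operations. Under SETH, it cannot be solved in time $O(n^{\kappa-\epsilon})$ for any $\epsilon>0$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Suppose that robust representative selection under $\cZ$ has an FPTAS with running time $O((S/\epsilon)^c)$ on inputs of size $S$. Fix $k$, and fix some $Z\in\cZ$ with $\kappa(Z)\ge2k$. In what follows, hidden constants may depend on $k$ and $Z$, but $c$ does not.

Given a graph on $M+1$ vertices, construct the instance from Theorem~\ref{thm:w1}. It has $2k$ regions, $O(M^2)$ items, $\Gamma=1$, and deviations at most $M+1$. Apply Lemma~\ref{lem:embed} with $2k$ regions, and with a rational $\eta=\Theta(M^{-2})$ so small that the error is at most $\eta/8$. The mandatory items form singleton sets $T_\ell$.

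The new sizes and deviations are bounded, and are formed from finitely many fixed algebraic numbers. Changing each of them by at most $\theta\le1$ changes the objective in \eqref{eq:dual} by $O(n\theta)$, uniformly in $\pmb{\pi}$ and $\pmb{x}$. We can hence round them to nonnegative rationals with $O(\log M)$ bits, while changing $f'$ by at most $\eta/8$.

If the graph has a clique of size $k$, the new optimum is at most $C+\eta(kM+1/4)$. Every solution with $f(\pmb{x})\ge kM+1$ has value at least $C+\eta(kM+7/8)$. The ratio of these two numbers is $1+\Omega(M^{-2})$. So for a suitable $\epsilon=\Theta(M^{-2})$, the FPTAS returns a solution with $f(\pmb{x})\le kM$ exactly when the clique exists. As $S=O(M^2\log M)$, this takes time $O(M^{5c})$ for every fixed $k$, contradicting ETH.

The other three problems contain representative selection, as observed in \cite{GL20}. For shortest paths and spanning trees, represent each $T_\ell$ by parallel edges and connect these bundles in series. For $s$-$t$-cuts, represent each $T_\ell$ by its own $s$-$t$-path. Every choice of representatives is then a cut, and every cut contains such a choice, whose robust cost is no larger.
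\end{proof}

\section{Conclusions and Further Research}\label{sec:conclusions}

We classified the convex budget models of the form \eqref{eq:U} by their effect on tractable problems. Table~\ref{tab:results} summarizes the outcome. Under ETH, a model preserves polynomial solvability if and only if it consists of polytopes of bounded budget dimension. In that case, an enumeration of prices in the style of Bertsimas and Sim already solves the robust problem. Locally budgeted uncertainty is the universal hard case: every budget set of dimension $\kappa$ can simulate $\kappa$ local budgets.

\begin{table}[htb]
\centering
\begin{tabular}{r|cc}
Budget sets & $\kappa$ bounded & $\kappa$ unbounded\\
\hline
Only polytopes & P & no FPTAS (ETH)\\
Some non-polytope & NP-hard, FPTAS & no FPTAS (ETH)
\end{tabular}
\caption{Robust counterparts of tractable problems. Algorithms apply to every tractable problem, and hardness results to at least one.}\label{tab:results}
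\end{table}

Three questions remain. First, the hard problem in Theorem~\ref{thm:curved} is constructed for this purpose, and it would be interesting to know whether a classic problem such as $s$-$t$-min-cut can take its place. Second, we assumed that polytopes are given by their inequalities. The characterization of models with an FPTAS does not use this assumption, but exact solvability is not settled for implicitly given polytopes with bounded $\kappa$ and superpolynomially many facets. Third, our hardness results place many items in the same region. For classes with only one item per region, the algorithms still apply, but there are further easy cases, and a full classification is open.

\end{document}
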